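# Bandit based Monte-Carlo Planning: the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kocsis and Szepesvári on UCT asserts that, in a finite-horizon Markovian Decision Problem, the bias after $n$ episodes is $O(\ln n/n)$ and the failure probability decays polynomially. We show that both assertions are false for every horizon $D\ge2$ and every exploration constant. On finite trees the correct worst-case rate is an inverse power of the $(D-1)$-fold iterated logarithm of $n$. Both original assertions become true after a change of the exploration term. The proofs are short, and the only result they cite is the Azuma–Hoeffding inequality.

## 1 Introduction

Suppose that a good first action must be found in a Markovian Decision Problem (MDP) that is available only through a simulator. The UCT algorithm of Kocsis and Szepesvári [8] samples episodes from the initial state and lets the bandit rule UCB1 [4] choose the action at each node. Their main result, Theorem 6 of [8], states that after $n$ episodes (1) the estimated value has bias $O(\ln n/n)$, and (2) the probability of recommending a suboptimal action is polynomially small.

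Shah et al. [11] pointed out that the published argument is incomplete, and analysed a different exploration term instead. This paper began as a search for a simple proof of the original statement. **No proof of it is given here, because the statement is false.** A counterexample needs only two stages, two actions and one random reward.

The idea is that a node grants only about $\ln u$ of its $u$ visits to an action that looks bad. Along a chain of $D$ such actions, the last one is tried about $\ln\cdots\ln n$ times, and so few samples can easily all be unlucky. This combines the chain of Coquelin and Munos [6] with a phenomenon that Arora et al. [1] found for two nested bandit algorithms.

Section 2 gives the counterexample and an upper bound of the same form for trees. It also shows that on trees the claims of [8] survive in an almost-sure sense, and hold as stated for deterministic problems. Section 3 proves both claims, at their original rates, for a version of UCT that knows its budget. Earlier work is discussed in Section 4.

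## 2 The UCT algorithm

### 2.1 Rollout-based planning

The MDP has horizon $D$, $K\ge2$ actions per state, and possibly random rewards in $[0,1]$. We assume that finitely many states are reachable. Some such assumption is needed for positive results, since otherwise the nodes below the root might never be revisited.

In the *tree version* of the algorithm a node is a history of states and actions, as in the induction of [8]. In the *merged version* a node is a state together with a depth, as in the notation of [8]. Statements apply to both versions unless we say otherwise.

The *height* of a node is the number of decisions remaining. An *edge* $e=(x,a)$ is a node of positive height together with an action, and has the same height as $x$. Let $M$ be the number of edges.

Write $V(x)$ and $Q_e$ for the optimal values, with $V=0$ at height zero, and $V^*$ for the value of the root. The *gap* of $e$ is $\Delta_e=V(x)-Q_e\in[0,D]$, and $e$ is *optimal* if $\Delta_e=0$. Let $\Delta$ be the smallest positive gap, or $1$ if there is none.

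### 2.2 Action selection by UCB1

Let $N_x$ and $N_e$ count the completed episodes through $x$ and $e$. The *payoff* of $e$ in an episode is the total reward from $e$ onwards, and $\hat Q_e$ is the average of its payoffs so far. At a node $x$, UCT selects an untried edge if there is one. Otherwise it selects an edge maximizing the *index*

$$\hat Q_e+c\sqrt{\frac{\ln N_x}{N_e}}.\tag{1}$$

We call the second term the *bonus*. Ties may be broken by any rule that does not see future samples. Theorem 6 of [8] takes $c=\sqrt2\,D$; we allow any $c>0$.

After $n\ge K$ episodes, the algorithm reports the average total reward $\bar X_n$ and recommends a root edge with the largest $\hat Q_e$. The *bias* is $\beta_n=V^*-\mathbb E\bar X_n$. The *failure probability* $p_n$ is the probability that the recommended edge is suboptimal. The claim of [8] is that $\beta_n=O(\ln n/n)$ and $p_n=O(n^{-\alpha})$ for some $\alpha>0$.

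### 2.3 A counterexample

Put $\ln_0 n=n$ and $\ln_{j+1}n=\ln(\ln_j n)$.

**Theorem 1 (Lower Bound)** *For every $D\ge2$ and $K\ge2$ there is an MDP with the following property. For every $c>0$ there is an $\alpha>0$ such that, for all large $n$,*

$$\min(p_n,\beta_n)\ge(\ln_{D-1}n)^{-\alpha}.$$

*In particular, both conclusions of Theorem 6 of [8] fail.*

*Proof.* Take states $x_D,\dots,x_1$, with root $x_D$. Each has one action *go* and $K-1$ actions *stop*.

- A stop at $x_h$ pays $h/(2D)$, and all later rewards are zero.
- For $h\ge2$, go at $x_h$ pays $0$ and leads to $x_{h-1}$.
- Go at $x_1$ tosses a coin, which pays $1$ with probability $3/4$ and $0$ otherwise.

Give every history its own state, so that the two versions of UCT coincide. We have $V(x_h)=3/4$, and every stop has gap at least $1/4$.

Let $A=4c^2D^2$ and $\varphi(u)=1+A\ln u$, an increasing map of $[1,\infty)$ into itself. Let $m=\lfloor\varphi^D(n)\rfloor$, where the superscript denotes iteration. Draw the tosses in advance, and let $F$ be the event that the first $m$ are all zero.

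Fix $t\le n$ and suppose that every toss used before episode $t$ was zero. At each selection in episodes $1,\dots,t$, the average of go at $x_h$, if defined, is at most $(h-1)/(2D)$. This is at least $1/(2D)$ below the payoff of a stop. So go is selected only if it is untried or its bonus is at least $1/(2D)$. In the latter case its count is at most $A\ln N_{x_h}$.

Hence, if these episodes visit $x_h$ at most $u$ times, where $u\ge1$, they select go there at most $\varphi(u)$ times. Applying this from the root downwards shows that they use at most $m$ tosses. On $F$, any toss in episode $t$ is therefore zero as well.

By induction on $t$, on $F$ the first $n$ episodes use at most $m$ tosses, all zero. The recommendation is then a stop, so

$$p_n\ \ge\ \mathbb P(F)=4^{-m}\ \ge\ \tfrac14\bigl(\varphi^{D-1}(n)\bigr)^{-A\ln4}.$$

An episode that stops earns at most $1/2$, and one that reaches the coin earns $3/4$ in conditional expectation. On $F$ at least $n-m$ episodes stop, and $n-m\ge n/2$ for large $n$. Thus $\beta_n\ge\mathbb P(F)/8$. Since $\varphi^{D-1}(n)=O(\ln_{D-1}n)$, any $\alpha>A\ln4$ works. ∎

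The proof also covers node-dependent exploration constants: let $c$ be the largest of them. For $D=2$ and the constant of [8] it gives $p_n\ge\frac14(1+128\ln n)^{-178}$. This is tiny at practical budgets, but it rules out every polynomial rate.

The example also locates the error in [8]. The induction there needs the tail inequality numbered (4) in that paper, which makes a fixed downward deviation of an average of $s$ payoffs exponentially unlikely in $s$. For $D=2$, however, the first $s$ visits to $x_1$ all pay at most $1/4$ with probability at least $4^{-\varphi(s)}$, which is only polynomially small.

### 2.4 Theoretical analysis

We first split the estimation error into noise and gaps. Once the noise is controlled, the rest of the analysis is deterministic.

Suppose a step uses the edge $f=(x,a)$, earns $r$ and leads to $y$. Its *noise* is $\xi=r+V(y)-Q_f$. This has conditional mean zero given the past, and $|\xi|\le D$. Since $r=V(x)-V(y)-\Delta_f+\xi$, the rewards telescope. A payoff of $e$ equals $Q_e$, plus the noise from $e$ onwards, minus the gaps of the later edges.

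Let $W_e(m)$ be the noise from $e$ onwards, summed over the first $m$ episodes that use $e$. Uses that never occur contribute zero. Let $N_{ef}$ count the episodes that use $e$ and later $f$. Then

$$N_e(\hat Q_e-Q_e)=W_e(N_e)-\sum_f\Delta_fN_{ef}.\tag{2}$$

In the same way, $n\bar X_n$ equals $nV^*-R_n$ plus noise of mean zero, where $R_n=\sum_f\Delta_fN_f$ is evaluated after $n$ episodes. Hence

$$\beta_n=\mathbb E R_n/n,\qquad 0\le R_n\le nD^2.\tag{3}$$

The $j$th increment of $W_e$ has mean zero given everything up to the $j$th selection of $e$, and is known before the next selection of $e$. So $W_e$ is a martingale with increments bounded by $D^2$.

The Azuma–Hoeffding inequality [5] states that a martingale started at zero, with increments at most $b$ in absolute value, exceeds $z>0$ in absolute value at step $m$ with probability at most $2\exp(-z^2/(2mb^2))$. Thus

$$\mathbb P\bigl(|W_e(m)|>z\bigr)\le2\exp\bigl(-z^2/(2mD^4)\bigr).\tag{4}$$

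The next result, a counterpart of Theorem 3 of [8], says that no edge is abandoned. It holds on every sample path.

**Theorem 2** *Let $\rho=c^2/(D+c\sqrt{2K})^2$. Whenever $N_x\ge2K$, every edge $e$ at $x$ satisfies $N_e\ge\rho\ln(N_x/(2K))$.*

*Proof.* Let $f$ be a most used edge at $x$. Let $t,u,v$ be the counts of $x,f,e$ just before the last selection of $f$. Then

$$N_x\ge t\ge u\ge N_x/K-1\ge N_x/(2K)\ge1.$$

Since a tried edge was selected, $v\ge1$. Comparing the indices of $e$ and $f$ gives

$$c\sqrt{(\ln t)/v}\le D+c\sqrt{(\ln t)/u}\le D+c\sqrt{2K}.$$

Therefore $N_e\ge v\ge\rho\ln t\ge\rho\ln(N_x/(2K))$. ∎

Put $\varepsilon=\Delta/4$. For real $L\ge1$, let $G_L$ be the event that $|W_e(m)|\le\varepsilon m$ for all edges $e$ and all $m\ge L$. Summing (4) gives

$$\mathbb P(G_L^c)\le C\exp(-\kappa L),\qquad\kappa=\varepsilon^2/(2D^4),\tag{5}$$

with $C$ independent of $L$. On $G_L$, each level of the tree costs one exponentiation.

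**Theorem 3** *Consider the tree version. There is a constant $B\ge1$, independent of $L$, with the following property. Put $L_0=L$ and $L_h=\exp(BL_{h-1})$. On $G_L$, at all times, every visited node $x$ of height $h\ge1$ and every suboptimal edge $f$ at $x$ satisfy:*

*(i) if $N_x\ge L_h$, then $\hat Q_f\le\hat Q_e-\varepsilon$ for every optimal edge $e$ at $x$;*

*(ii) $N_f\le2L_h+(c/\varepsilon)^2\ln N_x$.*

*Proof.* Choose $B_0\ge\max(1,4MD/\varepsilon)$ such that $MD(c/\varepsilon)^2\ln m\le\varepsilon m/2$ for all $m\ge B_0$. Put $B=\ln(2K)+B_0/\rho$. The sequence $L_h$ is then increasing. We use induction on $h$.

Let $e$ be a tried edge at $x$. In a tree, every node below $e$ has been visited at most $N_e$ times. So (ii) at smaller heights gives

$$\sum_g\Delta_gN_{eg}\le MD\bigl(2L_{h-1}+(c/\varepsilon)^2\ln N_e\bigr).$$

For $h=1$ the left side is zero, and no hypothesis is needed. If $N_e\ge B_0L_{h-1}$, the right side is at most $\varepsilon N_e$, and also $N_e\ge L$. Then (2) yields

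$$Q_e-2\varepsilon\le\hat Q_e\le Q_e+\varepsilon.$$

When $N_x\ge L_h$, Theorem 2 gives $N_e\ge B_0L_{h-1}$ for every edge at $x$. The optimal edges then have averages at least $V(x)-2\varepsilon$, and the others at most $V(x)-3\varepsilon$. This proves (i).

For (ii), we may assume that $f$ has been selected. Consider the moment just before its last selection. If $N_x<L_h$ at that moment, the count of $f$ was below $L_h$. Otherwise (i) shows that its bonus was at least $\varepsilon$, so its count was at most $(c/\varepsilon)^2\ln N_x$. The last selection adds $1\le L_h$. ∎

We can now state the corrected form of Theorem 6 of [8], which is our main positive result for UCT.

**Theorem 4 (Convergence of UCT)** *Consider the tree version with any $c>0$.*

*(a) There is an $\alpha>0$ such that $\max(p_n,\beta_n)\le(\ln_{D-1}n)^{-\alpha}$ for all large $n$.*

*(b) Almost surely, $R_n/n=O(\ln n/n)$ and the recommendation is optimal for all large $n$.*

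*(c) If rewards and transitions are deterministic, then $\beta_n=O(\ln n/n)$ and $p_n=0$ for all large $n$.*

*Proof.* By Theorem 3, on $G_L$ the recommendation is optimal for all $n\ge L_D$, and

$$R_n\le MD\bigl(2L_D+(c/\varepsilon)^2\ln n\bigr).$$

By (5), almost surely some $G_L$ occurs, which proves (b). In the deterministic case the noise vanishes, so $G_1$ always occurs and (3) gives (c).

For (a), choose $L$ so that $L_D=\sqrt n$. This $L$ is obtained from $\sqrt n$ by applying $u\mapsto(\ln u)/B$ a total of $D$ times, so $L\ge(\ln_Dn)/(2B)\ge1$ for large $n$. By (5) and (3),

$$p_n\le\mathbb P(G_L^c)\le C(\ln_{D-1}n)^{-\kappa/(2B)},\qquad\beta_n\le O(n^{-1/2})+D^2\,\mathbb P(G_L^c).$$

Any positive $\alpha<\min(1/2,\kappa/(2B))$ works. ∎

By Theorem 1, for $D\ge2$ nothing in (a) can be improved in general except the exponent.

The tree assumption is needed for this argument. Take $D=K=2$, and let both root actions pay $0$ and lead to the same state $y$. At $y$, let the first action pay $0$ and the second pay $1$. Run the merged version, resolving every tie, including ties between untried actions, in favour of the first action. The root and $y$ then always have identical statistics and make identical choices. The first root action has value $1$, but its average stays $0$ forever.

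## 3 UCT with a known budget

### 3.1 The proposed algorithm

To recover the claimed rates, a rarely visited node must explore more than its own count suggests. Fix the number of episodes $n\ge\max(3,K)$ in advance, and put $\ell=\ln n$. For an edge $e$ of height $h$, replace the index (1) by

$$\hat Q_e+3w_e,\qquad w_e=b_h\sqrt{\ell/N_e},\qquad b_h=2D^2(7M)^{h-1}.\tag{6}$$

Everything else is unchanged. Any upper bound on the number of edges can serve as $M$, and the gaps need not be known. The constants are chosen to keep the proof short, not for practical use.

### 3.2 Theoretical analysis

Relations (2)–(4) do not depend on the selection rule, so they remain available.

**Theorem 5** *With the index (6), in both the tree and the merged version,*

$$0\le\beta_n\le\frac{36Mb_D^2\ln n}{\Delta\,n}+\frac{2MD^2}{n},$$

*and $p_n\le2M/n$ for all large $n$.*

*Proof.* Let $G$ be the event that $|W_e(m)|\le2D^2\sqrt{m\ell}$ for all $e$ and all $m\le n$. By (4), $\mathbb P(G^c)\le2M/n$. We show by induction on the height $h$ that on $G$ every tried edge satisfies, at all times,

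$$|\hat Q_e-Q_e|\le w_e\qquad\text{and}\qquad\Delta_e\le6w_e.\tag{7}$$

For $h=1$, the first inequality is immediate from (2). For $h>1$, note that $N_{ef}\le\sqrt{N_eN_f}$. The second inequality at smaller heights therefore gives $\Delta_fN_{ef}\le6b_{h-1}\sqrt{\ell N_e}$. By (2),

$$|\hat Q_e-Q_e|\le(2D^2+6Mb_{h-1})\sqrt{\ell/N_e}\le w_e.$$

Thus the index of each tried edge $e$ of height $h$ lies in $[Q_e+2w_e,\,Q_e+4w_e]$. If $N_e\ge2$, then at its last selection the index of $e$ was at least that of an optimal edge at the same node. Hence $\Delta_e\le4b_h\sqrt{\ell/(N_e-1)}\le6w_e$. If $N_e=1$, then $\Delta_e\le D\le w_e$. This completes the induction.

On $G$, (7) gives $\Delta_eN_e\le36b_D^2\ell/\Delta$ for every edge. The bound on the bias follows from (3).

For the failure probability, put $\eta=b_D\sqrt{2K\ell/n}$. Take $n\ge2K$ so large that $6\eta<\Delta$, and assume $G$. Let $f$ be a most used root edge. From just before its last selection onwards, its count is at least $n/(2K)$, so $w_f\le\eta$. By (7), $f$ is optimal and its final average is at least $V^*-\eta$.

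Let $e$ be a suboptimal root edge. Comparing indices at the last selection of $f$ gives $Q_e+2w_e\le V^*+4\eta$, and $w_e$ cannot increase afterwards. So at the end

$$\hat Q_e\le Q_e+w_e\le V^*-\Delta_e/2+2\eta<V^*-\eta.$$

The recommendation is therefore optimal on $G$. ∎

If the budget is unknown, run the algorithm afresh with budgets $1,2,4,\dots$ and report the last completed run. After $n$ episodes that run has length at least $n/4$, so both rates are preserved.

## 4 Related research

Audibert et al. [3] showed that the regret of UCB-type rules has only polynomial tails. Shah et al. [11] drew on this to question the concentration step behind [8]. For deterministic transitions, they proved an $O(n^{-1/2})$ error bound using polynomial bonuses.

The closest precedent for Theorem 1 is Theorem 4.3 of Arora et al. [1]. They show that a UCB-type master algorithm choosing between two UCB1 learners can suffer nearly linear expected regret. This is the mechanism of our example at $D=2$, although their setting is the combination of bandit algorithms. The chain and its repeated logarithm come from Coquelin and Munos [6], with a correction by Orseau and Munos [10]. Their chain is deterministic, and shows a long transient rather than a different asymptotic rate. We know of no earlier statement of the rate given by Theorems 1 and 4(a).

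Parts (b) and (c) of Theorem 4 have clear precedents. Asymptotically logarithmic regret is asserted informally in [6]. Li et al. [9] prove it for trees with fixed rewards, by induction on the loss accumulated in subtrees. Dong et al. [7] study almost-sure convergence by backward induction and the law of large numbers. Their setting includes merged nodes, but their proof treats optimal actions as unique, which excludes the example at the end of Section 2.4. Theorem 3 follows the same inductive plan as these works. It adds the explicit dependence on $L$, which is what yields the rate.

Bonuses that grow geometrically with the height, so as to be valid confidence bounds, are the idea of the modified UCT of [6], for which an $\tilde O(\sqrt n)$ regret bound is proved there. A bonus set by the budget and wider than the confidence interval appears in the UCB-E algorithm of Audibert et al. [2]. Theorem 5 combines these two devices.

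## 5 Conclusions

Theorem 6 of [8] is false for every horizon of at least two. On finite trees UCT is consistent, but its worst-case bias and failure probability are $(\ln_{D-1}n)^{-\Theta(1)}$. The rates originally claimed hold on deterministic trees, and hold in all finite MDPs once the index (1) is replaced by (6). Each positive result rests on the identity (2), one martingale inequality and an induction on the height. No theory of non-stationary bandits is needed.

We have not determined the best exponent in Theorem 4(a). Nor have we proved an upper bound for the unmodified algorithm with merged nodes, to which the lower bound still applies.
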